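# An $O(n^3)$ Algorithm for the Traveling Salesman Problem with Bounded Tropical Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix has tropical rank at most $r$ if no square submatrix of order greater than $r$ has a unique optimal assignment of finite length. We show that, given such a matrix and the bound $r$, the asymmetric Traveling Salesman Problem can be solved by one assignment computation and $2^{O(r^{10})}n^2$ further operations. For every fixed $r$ this takes $O(n^3)$ time. Polynomial solvability was known for matrices given as the minimum of a fixed number of sum matrices. Our condition is strictly weaker, and no representation of the matrix is required. Under the same condition, some optimal tour differs from some optimal assignment in $O(r^8)$ arcs, and every non-optimal tour of finite length can be improved by replacing $O(r^9)$ arcs. As an application we sequence jobs that each require a bounded number of templates, provided that no after-processing time is shorter than a set-up time.

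**Keywords**: Traveling Salesman Problem, Single Machine Scheduling, Tropical Rank, Subtour Patching, Polynomial Time Algorithm.

# 1 Introduction

Suppose that a machine has to process $n$ jobs, and that a change-over time $d[i,j]$ elapses whenever job $j$ directly follows job $i$. Minimizing the makespan amounts to an asymmetric *Traveling Salesman Problem* (TSP) with distance matrix $D=(d[i,j])$. The problem is trivial for a *sum matrix*, $d[i,j]=p_i+q_j$, since all tours then have the same length.

Several scheduling models lead to matrices that are pieced together from sum matrices. In the *$K$-template TSP* of Van der Veen, Woeginger & Zhang [22], each job requires one of $K$ templates, and

$$d[i,j]=\begin{cases}a_i&\text{if $i$ and $j$ require the same template,}\\ b_j&\text{otherwise.}\end{cases}$$

Here $a_i$ is an after-processing time and $b_j$ is a set-up time. The $O(n\log n)$ algorithm of [22] works because this matrix is full of ties: once it is known which entries a tour uses, there is great freedom in arranging them. The same is true of the two related models discussed in [22], the Aircraft Sequencing Problem [8, 19] and the Robot Tour Problem [2]. In each case the algorithm starts from an explicit formula for the distances.

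This raises the question of whether an abundance of ties is *by itself* enough to make the TSP easy. We study the following condition.

**(R)** No square submatrix of $D$ of order greater than $r$ has a unique optimal assignment of finite length.

The smallest such $r$ is the *tropical rank* of $D$, see Develin, Santos & Sturmfels [9]. The real matrices of tropical rank one are the sum matrices. We allow entries $+\infty$, which represent forbidden change-overs. For matrices that satisfy (R) and have a finite tour we prove the following.

- Given $D$ and $r$, an optimal tour can be found in $O(n^3)+2^{O(r^{10})}n^2$ time. The algorithm also detects when there is no finite tour.
- For every optimal assignment with $s$ subtours, some optimal tour has only $s+O(r^8)$ arcs outside that assignment. There always is an optimal assignment with $s\le r$.
- A finite tour that cannot be improved by replacing $O(r^9)$ arcs is optimal.

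The second result has a converse (Corollary 6.2). The third should be compared with the general TSP, which has no exact neighborhood that can be searched in polynomial time unless $P=NP$ [17].

We now describe the earlier work that is closest to ours. Solvable cases of the TSP are surveyed by Burkard *et al.* [6]. The strategy of solving the assignment problem and then patching its subtours goes back to Gilmore & Gomory [12].

The first related result concerns the *Barvinok rank* of $D$, the least $k$ such that $D$ is the entrywise minimum of $k$ sum matrices. Building on [3], Barvinok *et al.* [4] solved the TSP in $O(n^{2k-2}\log n)$ time when the $k$ sum matrices are given. This covers the aircraft and robot problems with a fixed number of classes, and longest tours under a fixed polyhedral norm. Our theorem goes further in three respects.

First, the tropical rank never exceeds the Barvinok rank, and it can be two while the Barvinok rank is arbitrarily large. The standard example in [9] is in fact a template matrix, with $a_i=1$, $b_j=0$ and $K=n$. Secondly, we need no representation of $D$. This matters even for small Barvinok rank, since Shitov [21] showed that it is *NP*-hard to decide whether a representation with seven sum matrices exists. Thirdly, the exponent of $n$ does not depend on the rank. To our knowledge, polynomial solvability for bounded tropical rank has not been established before with any exponent.

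The second related line of work concerns Hamiltonian cycles in graphs without large independent sets. Such a graph is Hamiltonian if it is sufficiently connected (Chvátal & Erdős [7]). There are versions for digraphs in which every large vertex set spans a 2-cycle [1, 13, 14]. Fomin *et al.* [10] showed that undirected Hamiltonicity is fixed-parameter tractable in the independence number. These results do not apply here: they are unweighted, and complete bipartite graphs show that (R) does not bound the independence number.

We do follow the plan of [10], which is to cut the instance into highly connected parts and to enumerate the patterns in which a solution moves between them. Balancing a partition of rows and columns by a few paths is a device also used by Lo, Patel & Yıldız [15] for regular digraphs. Inside the parts we use the absorbing method of Rödl, Ruciński & Szemerédi [20].

A $K$-template matrix with $\min_i a_i\ge\max_j b_j$ has tropical rank at most three, whatever $K$ is. We extend this case to jobs that require several templates at once. Without the inequality the rank may grow with $K$, so our theorem does not contain the whole result of [22].

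The paper is arranged as follows. Section 2 contains definitions and an example. Section 3 gives a sufficient condition for a Hamiltonian cycle. Section 4 shows that a tour can be replaced by a small part of it, which we call a skeleton, and Section 5 shows how to find a cheapest skeleton. The main result and its applications appear in Section 6, and Section 7 concludes.

# 2 Matrices of Bounded Tropical Rank

Throughout, $D$ is an $n\times n$ matrix over $\mathbb R\cup\{+\infty\}$, with $n\ge2$, that satisfies (R) for a given $r\ge1$. Additions, subtractions and comparisons take unit time.

An arc $(i,j)$ *uses* row $i$ and column $j$. Loops are allowed. A *matching* is a set of arcs that uses no row or column twice, and its length is the sum of its entries. A matching with $n$ arcs is an *assignment*, and its cycles are its *subtours*. A *tour* is an assignment with one subtour.

A matching of finite length is *optimal* if no matching on the same rows and columns is shorter. It is *rigid* if all other such matchings are longer. Subsets of rigid matchings are rigid. Condition (R) says that rigid matchings have at most $r$ arcs.

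The *exchange graph* of a matching $\mu$ of finite length has the arcs of $\mu$ as its *nodes*. For distinct nodes $e=(i,j)$ and $e'=(i',j')$ with $d[i,j']<\infty$, it has a *link* from $e$ to $e'$ of weight

$$w(e,e'):=d[i,j']-d[i,j].$$

To *exchange* along a directed cycle is to give the row of each node the column of the next node. This changes the length of $\mu$ by the weight of the cycle. Every finite matching on the same rows and columns arises by exchanges along disjoint cycles. Thus $\mu$ is optimal if and only if there is no negative cycle.

To *contract* an arc $(i,j)$ with $i\ne j$ is to delete row $i$ and column $j$, and to regard column $i$ and row $j$ as one city. Contraction preserves (R). The tours of the new instance correspond to the tours through $(i,j)$.

**Definition 2.1** *A* staircase *in a digraph $G$ is a sequence of arcs $(x_1,y_1),\ldots,(x_p,y_p)$ such that $(x_a,y_b)$ is not an arc for any $a<b$. The* rank *of $G$ is the greatest length of a staircase.* □

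If $\mu\subseteq G$, a link from $(i,j)$ to $(i',j')$ is called a *$G$-link* if $(i,j')\in G$.

**Observation 2.2**

*(i) Suppose that a submatrix of $D$ becomes non-negative after constants are added to its rows and columns. Then every staircase in the set of its zero entries is a rigid matching of $D$.*

*(ii) A matching in $G$ without a cycle of $G$-links can be ordered as a staircase. The rank of $G$ equals the tropical rank of the matrix that is $0$ on $G$ and $+\infty$ elsewhere.*

*(iii) The tropical rank of the entrywise minimum of two matrices is at most the sum of their tropical ranks.*

Proof.
(i) A staircase repeats no row or column. It is the only zero matching on its rows and columns, since $x_1$ must take $y_1$, then $x_2$ must take $y_2$, and so on. The added constants affect all matchings on these rows and columns equally.

(ii) Order the nodes so that all $G$-links point backwards. The second claim follows from this and (i).

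(iii) Divide a rigid matching into two parts, according to which matrix attains the minimum. Each part is rigid for its own matrix. □

**Example**. There are two product lines $L_1$ and $L_2$ with $h$ jobs each, where $h$ is even and large. The jobs of a line are divided into pairs, and each pair shares a template. Given positive numbers $a_i$, let

$$d[i,j]=\begin{cases}0&\text{if $i$ and $j$ belong to the same line but to different pairs,}\\ a_i&\text{otherwise.}\end{cases}$$

A staircase of zeros has at most two arcs in each line. Indeed, with three arcs the jobs $x_1,y_2,y_3,x_2$ would all belong to one pair, although $d[x_2,y_2]=0$. By Observation 2.2, the tropical rank of $D$ is at most five.

On the other hand, the zeros of a non-negative sum matrix form a rectangle, and the rows of $D$ have $h$ different zero patterns. So the Barvinok rank is at least $\log_2h$. □

**Lemma 2.3** *If the exchange graph of an optimal matching has a path from $e$ to $e'$, then some minimum weight path from $e$ to $e'$ has at most $r$ links.*

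Proof.
Take a minimum weight path $e_0,\ldots,e_p$ with the fewest links. Write $e_a=(i_a,j_a)$, and let $\delta_a$ be the weight of the path up to $e_a$. For $0\le a<p$ and $0<b\le p$, the number

$$d[i_a,j_b]-d[i_a,j_a]+\delta_a-\delta_b$$

is non-negative. It is zero for $b=a+1$. It is positive for $b>a+1$, since otherwise a node could be skipped. Hence $(i_0,j_1),\ldots,(i_{p-1},j_p)$ is rigid by Observation 2.2(i), and $p\le r$. □

**Lemma 2.4** *From an optimal assignment $\sigma$ one can compute, in $O(rn^2)$ time, numbers $u_i,v_j$ such that $c[i,j]:=d[i,j]-u_i-v_j$ is non-negative and vanishes on $\sigma$. The digraph $Z:=\{(i,j):c[i,j]=0\}$ has rank at most $r$.*

Proof.
Let $\pi(e)$ be the minimum weight of a path, possibly trivial, that ends at $e$ in the exchange graph of $\sigma$. By Lemma 2.3, $r$ rounds of the Bellman–Ford method compute $\pi$. For $e=(i,j)\in\sigma$ put $u_i:=d[i,j]-\pi(e)$ and $v_j:=\pi(e)$. Then $c[i,j]=0$, and for a link from $e$ to $e'=(i',j')$ we have $c[i,j']=w(e,e')+\pi(e)-\pi(e')\ge0$. The rank bound is Observation 2.2(i). □

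We call $C=(c[i,j])$ the *reduced matrix* and $Z$ the *zero graph*. The matrices $C$ and $D$ have the same optimal tours, and the optimal assignments are exactly the assignments in $Z$.

**Lemma 2.5** *In a digraph $G$ of rank at most $r$ on $n$ vertices, any assignment can be turned into one with at most $r$ subtours in $O(n^2+r^2n)$ time.*

Proof.
While there are more than $r$ subtours, pick an arc from each of $r+1$ of them. By Observation 2.2(ii), these arcs contain a cycle of $G$-links. Its nodes lie on different subtours, so the exchange along it merges those subtours. □

The difficulty lies in the last $r$ subtours. Merging them may have a positive cost, and there is no evident reason why the cheapest way to do so should leave most of the assignment intact.

# 3 Hamiltonian Cycles in Flexible Blocks

In [22], tours are characterized by counting conditions, the central one being a condition of Hall type. In this section we show that for bounded rank, Hall's condition with a bounded surplus guarantees a tour.

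**Definition 3.1** *A* block *of size $s\ge1$ in a digraph $G$ is a pair $(X,Y)$ of $s$ rows and $s$ columns. A* hole *is a pair of non-empty sets $S\subseteq X$ and $T\subseteq Y$ with no arc from $S$ to $T$. The block is* $q$-flexible *if $s>q$ and every hole satisfies $|S|+|T|\le s-q$.* □

This is a form of Plummer's notion of extendability [18]. We use two facts without further mention. By Hall's theorem, a block is $0$-flexible if and only if it has a perfect matching. Deleting $p\le q$ rows and $p$ columns from a $q$-flexible block leaves a $(q-p)$-flexible block.

**Example** (continued). Here we may take $C=D$. Every hole of the block $(L_1,L_1)$ lies within one pair, so this block is $(h-4)$-flexible. The same holds for $(L_2,L_2)$. The block of all rows and columns is not $1$-flexible, because of the hole $(L_1,L_2)$. □

For the rest of the paper we put

$$t:=40r^5.$$

**Theorem 3.2** *Let $G$ be a digraph of rank at most $r$ on a vertex set $V$, and let $(V,V)$ be $t$-flexible. Then $G$ has a Hamiltonian cycle. From any assignment in $G$, such a cycle can be computed in $r^{O(1)}|V|^2$ time.*

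The next three lemmas are proved under the hypotheses of this theorem. The *bipartite graph* of a block has its rows on one side, its columns on the other, and its arcs as edges. We write $N^+$ and $N^-$ for out- and in-neighborhoods in $G$.

**Lemma 3.3** *Let $U\subseteq V$ with $|U|<t$.*

*(i) Every vertex has more than $t$ out-neighbors and more than $t$ in-neighbors.*

*(ii) The bipartite graph of $(V\setminus U,V\setminus U)$ has a perfect matching and is connected.*

*(iii) For distinct $x,y\in U$ there is a path from $x$ to $y$ with at most $r-1$ inner vertices, none of them in $U$.*

Proof.
(i) Either $N^+(x)=V$, or $(\{x\},V\setminus N^+(x))$ is a hole. Both cases give $|N^+(x)|>t$. The argument for $N^-$ is symmetric.

(ii) The block is $1$-flexible, so it has a perfect matching, and every component has equally many rows and columns. The rows of a proper component and the columns outside it would form a hole of total size $|V\setminus U|$, which is too large.

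(iii) Let $V':=(V\setminus U)\cup\{x,y\}$. The block $(V',V')$ is $1$-flexible, so no partition of $V'$ into two sets is a hole. Hence $G[V']$ is strongly connected. The arcs of a path from $x$ to $y$ with the fewest arcs form a staircase, so there are at most $r$ of them. □

We refer to repeated use of (iii) as *joining*. Disjoint paths can be joined in any prescribed order, avoiding all vertices used so far, as long as fewer than $t$ vertices are involved.

**Lemma 3.4** *If $|U|+2r<t$, there are disjoint sets $A,B\subseteq V\setminus U$, each of size at most $r$, such that $N^+(A)=N^-(B)=V$ and the arcs from $A$ to $B$ form a connected bipartite graph on $A\cup B$.*

Proof.
Start with $A=\{x\}$ and $B=\{y\}$, where $(x,y)$ is an arc with distinct ends outside $U$. As long as possible, take a vertex $z\notin U\cup A\cup B$ and do one of the following:

- add $z$ to $A$, if $z\in N^-(B)$ and $N^+(z)\not\subseteq N^+(A)$;
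- add $z$ to $B$, if $z\in N^+(A)$ and $N^-(z)\not\subseteq N^-(B)$.

The graph on $A\cup B$ stays connected. Pair each member of $A$ with an out-neighbor that no earlier member has. This gives a staircase, so $|A|\le r$. The same argument in reverse order gives $|B|\le r$.

At the end let $V':=V\setminus(U\cup A\cup B)$. The rows in $V'\cap N^-(B)$ have all their out-neighbors in $N^+(A)$. The columns in $V'\cap N^+(A)$ have all their in-neighbors in $N^-(B)$. These rows and columns therefore form a union of components of the bipartite graph of $(V',V')$. By Lemma 3.3(i) and (ii), this union is non-empty and hence is the whole graph.

Every $v\in V$ has an in-neighbor $z\in V'$, and so $v\in N^+(z)\subseteq N^+(A)$. Symmetrically, $N^-(B)=V$. □

We call such a pair $(A,B)$ a *core*.

**Lemma 3.5** *Let $v\in U$ and $|U|+8r^2<t$. There is a path $Q$ outside $U$ with at most $r^2+2r+3$ vertices, and a path $Q'$ with the same first and last vertex as $Q$, such that $Q'$ visits exactly $v$ and the vertices of $Q$.*

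Proof.
Take three disjoint cores $(A,B)$, $(A',B')$ and $(A'',B'')$ outside $U$. In the connected bipartite graph on $A\cup B$, choose a path $y_1,x_1,y_2,x_2,\ldots,y_p,x_p$ from an out-neighbor $y_1\in B$ of $v$ to an in-neighbor $x_p\in A$ of $v$. Then $p\le r$, and all pairs $(x_l,y_l)$ and $(x_l,y_{l+1})$ on this path are arcs.

Among any $r^2+1$ further vertices, two vertices $g,g'$ have a common in-neighbor $f\in A'$ and a common in-neighbor $f'\in A''$. Form $Q$ by joining the arcs

$$(x_1,y_1),\ (f,g),\ (x_2,y_2),\ \ldots,\ (x_p,y_p),\ (f',g')$$

in this order. It has at most $2(p+2)+(p+1)(r-1)\le r^2+2r+3$ vertices.

Close $Q$ by an artificial arc $(g',x_1)$, and delete the arcs $(x_l,y_l)$. This leaves segments $I_1,\ldots,I_p$, where $I_l$ runs from $y_l$ to $x_{l+1}$ and indices are taken modulo $p$. Now insert the arcs $(x_l,y_{l+1})$ for $l<p$ and the path $x_p,v,y_1$. Each $I_l$ is then followed by $I_{l+2}$.

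If $p$ is odd, we have a single cycle. If $p$ is even, we have two cycles, one through $(f,g)\in I_1$ and one through $(f',g')\in I_p$. Replacing these two arcs by $(f,g')$ and $(f',g)$ merges them. In both cases, deleting the artificial arc gives $Q'$. □

Proof of Theorem 3.2.
For $l=0,\ldots,r$ in turn, take a core $(A_l,B_l)$ and join its vertices into a path $W_l$ that visits all of $B_l$ before any of $A_l$. Choose these paths disjoint. Each has at most $2r+(2r-1)(r-1)\le2r^2$ vertices, so the set $W$ of all their vertices has size at most $4r^3$.

For every $v\in W$ construct paths $Q_v,Q'_v$ by Lemma 3.5, avoiding all vertices used so far. Join the paths $Q_v$ into one path $P_0$ outside $W$. Together, $W$ and $P_0$ contain at most $4r^3(r^2+3r+3)\le28r^5$ vertices. Since $28r^5+8r^2<t$, all these applications of the lemmas are valid.

By Lemmas 3.3(ii) and 2.5, the remaining vertices can be partitioned into $s\le r$ cycles. Open these into paths $P_1,\ldots,P_s$, and put $P_{s+1}:=P_0$. For $l=0,\ldots,s$, the last vertex of $P_l$ has an out-neighbor in $B_l$, and the first vertex of $P_{l+1}$ has an in-neighbor in $A_l$. So we can pass from $P_l$ to $P_{l+1}$ along a part of $W_l$.

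The resulting cycle misses only vertices of $W$. For each missed vertex $v$, replace $Q_v$ by $Q'_v$. This gives a Hamiltonian cycle.

The construction consists of $r^{O(1)}$ graph searches and one application of Lemma 2.5. This count includes the $O(t)$ augmentations that turn the given assignment into an assignment on the remaining vertices. □

# 4 From Tours to Skeletons

In this section and the next we use only that $C$ is non-negative and that its zero graph $Z$ has rank at most $r$ and contains an assignment. Blocks and their matchings always refer to $Z$.

Let $F$ be a matching that contains no subtour. It divides the cities into paths, which we call *pieces*. A piece may be a single city.

**Definition 4.1** *A* skeleton *consists of a matching $F$ without subtours and at most $r$ blocks that partition the rows and columns not used by $F$. Its* piece graph *has the blocks as vertices. Each piece is an edge, directed from the block containing the column of its first city to the block containing the row of its last city. The skeleton is* connected *if its piece graph is connected, and* $q$-flexible *if all its blocks are.* □

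The in-degree and the out-degree of a block both equal its size. Hence every edge of the piece graph lies on a directed cycle. Skeletons take the place of the tour-sets of [22]: the next two lemmas lead from skeletons to tours and back.

**Lemma 4.2** *For every connected $t$-flexible skeleton there is a tour that consists of $F$ and arcs of $Z$. Given a perfect matching of each block, this tour can be computed in $r^{O(1)}n^2$ time.*

Proof.
The perfect matchings and $F$ form an assignment. We treat the blocks one at a time. Remove the matching of the current block $(X,Y)$. The affected subtours fall into $|X|$ paths, each running from a city in $Y$ to a city in $X$.

Form a digraph on these paths, with an arc from $P$ to $P'$ if $Z$ contains the arc from the last city of $P$ to the first city of $P'$. Its bipartite graph is that of $(X,Y)$. Theorem 3.2 therefore gives a new perfect matching of the block that combines all these paths into one subtour.

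This step never separates two cities that were on a common subtour. After it, all pieces incident with $(X,Y)$ lie on one subtour. As the piece graph is connected, the final assignment is a tour. □

**Example** (continued). Take four different cities $i,j'\in L_1$ and $i',j\in L_2$, and let $F=\{(i,j),(i',j')\}$. With what remains of the two blocks, $F$ forms a connected $(h-5)$-flexible skeleton. For large $h$ we obtain a tour of length $a_i+a_{i'}$. Had we chosen $j=i'$, the only non-trivial piece would begin and end in the first block, and the skeleton would be disconnected. □

For the converse we need a way to produce flexible blocks. A list of disjoint blocks is *triangular* if every block has a perfect matching and no arc of $Z$ leads from a row of one block to a column of a later block. Choosing one arc in each block gives a staircase, so a triangular list has at most $r$ members.

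We maintain such a list, in which every block is either *active* or *retired*. Initially there is one active block, consisting of all rows and columns. The following operation applies to an active block that is not $q$-flexible.

**Refinement.** If the size $s$ of the block is at most $q$, retire it. Otherwise take a perfect matching $\mu$ of the block and a hole $(S,T)$ with $|S|+|T|>s-q$. Let $\mu_1$ consist of the arcs of $\mu$ with row in $S$, and $\mu_2$ of those with column in $T$. Replace the block, at its place in the list, by the two active blocks spanned by $\mu_1$ and $\mu_2$, in this order.

The sets $\mu_1$ and $\mu_2$ are disjoint because $(S,T)$ is a hole, and they omit fewer than $q$ arcs of $\mu$. The list remains triangular. Retired blocks stay in the list unchanged, so there can be at most $r-1$ splits and $r$ retirements. Consequently,

$$\text{all refinements together remove at most } 2rq \text{ rows from the active blocks.}\tag{1}$$

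This remains true if active blocks are shrunk between refinements, provided that they stay non-empty and keep a perfect matching. Put

$$k_0:=200r^7.$$

**Lemma 4.3** *Let $n>k_0$. For every tour $\tau$ there is a connected $(t+1)$-flexible skeleton with $F\subseteq\tau$ and $|F|\le k_0$ whose blocks form a triangular list.*

Proof.
Let $q:=45r^5$, and start with $F=\emptyset$ and the initial list. A row or column is *loose* if it is not used by $F$ and lies in no active block. The *parts* are the active blocks and the set of all loose rows and columns. Each part has equally many rows and columns.

The *transition graph* has the parts as vertices. Each arc $(i,j)\in\tau\setminus F$ is an edge from the part containing row $i$ to the part containing column $j$. In-degrees equal out-degrees, so every edge lies on a simple directed cycle, possibly a loop. To *fix* such a cycle is to add its arcs to $F$. Every part on the cycle then loses exactly one row and one column. The construction has three phases.

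In the *first phase* we remove the loose rows and columns. If some active block is not $q$-flexible, refine it. Otherwise, if there is a loose row, fix a simple cycle through the loose part. Repeat until neither rule applies.

A cycle is fixed only when all active blocks are $q$-flexible, so they stay non-empty and keep a perfect matching. Each fixed cycle removes one loose row. By (1), at most $2rq$ cycles are fixed, and at the end

$$|F|\le 2rq(r+1)\le180r^7.$$

Now nothing is loose. Since $|F|<n$, there are $m\ge1$ active blocks, and all of them are $q$-flexible. We discard the retired blocks.

In the *second phase* we remove rare transitions. An arc of $\tau\setminus F$ between two different blocks has as its *kind* the ordered pair of these blocks. While some kind has between $1$ and $3r$ arcs, fix a simple cycle through one of them. Each kind causes at most $3r$ such steps, so at most $3r^2(r-1)$ cycles are fixed. Afterwards every kind that still occurs has more than $3r$ arcs.

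In the *third phase* we connect the piece graph. Each step will reduce the number of components and use at most one arc of each kind. So there are at most $r-1$ steps, and before each of them every kind that occurs has more than $2r$ arcs.

Suppose the piece graph is disconnected. Since $\tau$ passes through all pieces, some arc $e\in\tau\setminus F$ leads from a piece $P$ to a piece $P'$ in another component. The edges $P$ and $P'$ lie on cycles in different components. Hence the piece graph has a spanning forest $\Phi$, with the same components, that contains neither of them. This forest has at most $m-2$ edges.

Take a simple cycle of the transition graph through $e$. It is not a loop. At most $2m\le2r$ arcs of $\tau\setminus F$ enter or leave a piece in $\Phi\cup\{P,P'\}$. We can therefore replace every arc of the cycle other than $e$ by an arc of the same kind that touches none of these pieces.

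Fix the resulting cycle. The pieces in $\Phi$ are unchanged, while $P$, $e$ and $P'$ form a new piece that joins two components of $\Phi$. So the number of components has decreased.

The last two phases fix at most $3r^3$ cycles, each with at most $r$ arcs. Thus $|F|\le183r^7<n$ throughout, and $F$, being a proper subset of $\tau$, contains no subtour. All blocks remain $(q-3r^3)$-flexible, and $q-3r^3\ge t+1$. □

**Corollary 4.4** *An optimal tour of finite length has at most $k_0$ arcs outside $Z$.*

Proof.
We may assume $n>k_0$. Applied to an optimal tour $\tau$, Lemmas 4.3 and 4.2 give a tour of reduced length $c(F)$. Hence $c(\tau\setminus F)=0$. □

# 5 A Cheapest Skeleton and its Computation

The blocks in Lemma 4.3 depend on the unknown tour. We first show that some optimal tour is close to a known assignment. This will allow us to choose the blocks in advance. Put

$$k_1:=(r+2)k_0+2r=O(r^8).$$

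**Theorem 5.1** *Let $\sigma\subseteq Z$ be an assignment with $s$ subtours. If a finite tour exists, then some optimal tour $\tau$ satisfies $|\tau\setminus\sigma|\le s+k_1$.*

Proof.
We use induction on $n$. For $n\le s+k_1$ there is nothing to prove. Otherwise apply Lemma 4.3 to an optimal tour, and choose a spanning tree of the piece graph. We look for an arc of $\sigma$ that can be added to $F$. Four groups of arcs are unsuitable.

(a) Arcs that share a row or column with an arc of $F$. There are at most $2k_0$ of them.

(b) Arcs between different blocks. Consider the first $l$ blocks of the triangular list. The assignment $\sigma$ sends each of their rows to one of their columns or to a column used by $F$. Hence at most $k_0$ of their columns are matched to rows of later blocks. Every arc of $\sigma$ between different blocks leads from a later block to an earlier one. Summing over $l$, we find at most $(r-1)k_0$ such arcs.

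(c) Arcs from the last city of a piece to its first city. There are at most $k_0$ non-trivial pieces and $\sigma$ has at most $s$ loops, so there are at most $k_0+s$ such arcs.

(d) Arcs that enter the first city or leave the last city of a piece in the spanning tree. There are fewer than $2r$ of them.

As $n>s+k_1$, some arc $e\in\sigma$ belongs to none of these groups. Adding $e$ to $F$ creates no subtour, removes one row and one column from a single block, and preserves the spanning tree. The new skeleton is connected and $t$-flexible. By Lemma 4.2 there is a tour through $e$ of reduced length $c(F)$, and this tour is optimal.

Contract $e$. The new matrix is non-negative, has a finite tour, and has a zero graph of rank at most $r$. This zero graph contains the assignment $\sigma\setminus\{e\}$, which has $s$ subtours. The induction hypothesis completes the proof. □

For $s\ge2$, every tour omits an arc of each subtour of $\sigma$. So the term $s$ is necessary.

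**Lemma 5.2** *Given a block of size greater than $q\ge1$ with a perfect matching $\mu$, one can find a hole violating $q$-flexibility, or establish that there is none, in $(qr)^{O(1)}n^2$ time.*

Proof.
Consider the digraph of $Z$-links on $\mu$. As in the refinement operation, a violating hole corresponds to disjoint non-empty node sets $\mu_1,\mu_2$ that omit fewer than $q$ nodes and have no link from $\mu_1$ to $\mu_2$.

Choose $q$ *layers* in succession, each a maximal acyclic set among the nodes not chosen before. By Observation 2.2(ii), their union $H$ has at most $qr$ nodes. We claim that $H$ meets both $\mu_1$ and $\mu_2$.

Some layer avoids the omitted nodes. A node $e\in\mu_1\setminus H$ lies on a cycle whose other nodes belong to that layer. This cycle cannot meet both $\mu_1$ and $\mu_2$, so it lies in $\mu_1$. Thus $\mu_1$ meets $H$, and the same argument applies to $\mu_2$.

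It therefore suffices to test, for each ordered pair of distinct nodes $e,e'\in H$, whether fewer than $q$ other nodes meet all paths from $e$ to $e'$. Each test takes at most $q$ flow augmentations. If a separating set is found, delete it, let $\mu_1$ be the set of nodes reachable from $e$, and let $\mu_2$ be the rest. □

Now let $\sigma\subseteq Z$ be an assignment with at most $r$ subtours, and put

$$k:=r+k_1,\qquad q:=k+t,\qquad \ell:=2(2rq+rk)=O(r^9).$$

Starting from the initial list, refine until all active blocks are $q$-flexible, always taking $\mu\subseteq\sigma$. Every active block is then spanned by arcs of $\sigma$. By (1), at most $2rq$ rows lie outside the active blocks. We again call these rows, and the columns outside the active blocks, loose.

If no active block remains, then $n\le\ell$ and we can enumerate all tours. Otherwise call a matching $F$ without subtours *admissible* if the following conditions hold.

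**(A1)** $F$ uses all loose rows and columns.

**(A2)** In each active block, $F$ uses equally many rows and columns, and at most $k$ of each.

**(A3)** The skeleton formed by $F$ and the remainders of the active blocks is connected.

An admissible matching has at most $2rq+rk=\ell/2$ arcs, and its skeleton is $t$-flexible.

**Lemma 5.3** *The minimum reduced length of a tour equals the minimum of $c(F)$ over all admissible $F$, where the minimum of the empty set is $+\infty$.*

Proof.
By Lemma 4.2, every admissible $F$ yields a tour of reduced length $c(F)$.

Conversely, suppose that a finite tour exists. By Theorem 5.1, some optimal tour $\tau$ has $|\sigma\setminus\tau|=|\tau\setminus\sigma|\le k$. Obtain $F$ from $\tau$ by deleting the arcs of $\sigma$ that lie in active blocks. At least one arc is deleted, since an active block has more than $k$ rows. So $F$ has no subtour, $c(F)=c(\tau)$, and (A1) holds.

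In an active block, $F$ uses exactly the rows and columns of the arcs of $\sigma\setminus\tau$ in that block. This gives (A2). Finally, $\tau$ passes from each piece to the next by an arc within one block. It thus traces an Euler circuit of the piece graph, which gives (A3). □

**Lemma 5.4** *An admissible matching of minimum reduced length, if one exists, can be found in $2^{O(\ell\log\ell)}n^2$ time.*

Proof.
The *type* of a city records the part that contains its column and the part that contains its row. There are at most $(r+1)^2$ types. List the cities on the non-trivial pieces of $F$, piece after piece, as $z_1,\ldots,z_p$, where $0\le p\le\ell$. The *pattern* of this list records the type of each $z_l$ and marks the positions $l$ with $(z_l,z_{l+1})\in F$. There are $2^{O(\ell\log\ell)}$ patterns.

A pattern determines how many rows and columns $F$ uses in each part. Together with the number of cities of each type, it also determines the piece graph. Admissibility can therefore be read off from the pattern. For each admissible pattern, it remains to choose distinct cities of the prescribed types so that the marked arcs have minimum total length.

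We use the representative families of Monien [16]. A subfamily of a weighted family of sequences *$j$-represents* it if, for every set $U$ of at most $j$ cities, the least weight of a member avoiding $U$ is the same in both.

Such a subfamily is found recursively. Keep a cheapest member. If $j>0$, then for each city $x$ of this member, keep a $(j-1)$-representing subfamily of the members that avoid $x$. This is correct, because either the cheapest member avoids $U$, or all members avoiding $U$ lie in the branch of some $x\in U$. For $j\le\ell$ and sequences of length at most $\ell$, the recursion has at most $(\ell+1)^\ell$ calls.

For $l=1,\ldots,p$ and every city $z$, we store a family that $(p-l)$-represents all sequences of $l$ distinct cities that follow the pattern and end in $z$. For $l=1$ this is trivial. For $l>1$ and $z$ of the right type, append $z$ to every stored sequence of length $l-1$ that avoids $z$.

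The resulting family is $(p-l)$-representing, since $|U|\le p-l$ implies $|U\cup\{z\}|\le p-l+1$. It has at most $n(\ell+1)^\ell$ members, and we reduce it by the recursion above. Each pair $(l,z)$ takes $2^{O(\ell\log\ell)}n$ time. A cheapest stored sequence of length $p$ is optimal for the pattern. □

**Example** (continued). For large $h$, refinement produces the blocks $(L_1,L_1)$ and $(L_2,L_2)$, and nothing is loose. An admissible matching contains an arc leaving each line. The pattern with two disjoint crossing arcs is therefore best, and the optimal tour length is $\min_{i\in L_1}a_i+\min_{i\in L_2}a_i$. □

# 6 Proof of the Main Result and Applications

**Theorem 6.1** *Given $r$ and an $n\times n$ matrix over $\mathbb R\cup\{+\infty\}$ of tropical rank at most $r$, one can find an optimal tour, or establish that no finite tour exists, in $O(n^3)+2^{O(r^{10})}n^2$ time. The first term is the time for solving one assignment problem.*

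Proof.
The algorithm is as follows.

**Step 1** Compute an optimal assignment. If there is no finite assignment, stop.

**Step 2** Compute $C$ and $Z$ (Lemma 2.4), and an assignment $\sigma\subseteq Z$ with at most $r$ subtours (Lemma 2.5).

**Step 3** Refine until all active blocks are $(k+t)$-flexible (Lemma 5.2). If none remains, enumerate all tours and stop.

**Step 4** Find a cheapest admissible matching $F$ (Lemma 5.4). If there is none of finite length, stop.

**Step 5** Obtain perfect matchings of the remainders of the blocks from $\sigma$, by $O(k)$ augmentations each. Complete $F$ to a tour (Lemma 4.2).

Correctness follows from Lemma 5.3. Step 1 takes $O(n^3)$ time. Step 4 and the enumeration in Step 3 take $2^{O(\ell\log\ell)}n^2$ time, where $\ell=O(r^9)$. Everything else takes $r^{O(1)}n^2$ time. □

The hypothesis can be weakened in two ways. First, the Hungarian method supplies a reduced matrix directly. It is enough that the zero graph of this matrix has rank at most $r$, and its positive entries may be arbitrary.

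Secondly, the diagonal is irrelevant. Suppose (R) holds only for submatrices whose row set and column set are disjoint, and set the diagonal to $+\infty$. A loopless matching with $p$ arcs contains at least $p/3$ arcs no two of which have a city in common. So the new matrix has tropical rank at most $3r$.

The next corollary shows that tropical rank is exactly the parameter that governs the distance between optimal tours and optimal assignments.

**Corollary 6.2** *Let a class of real square matrices be closed under taking square submatrices and permuting columns. The class has bounded tropical rank if and only if there is a constant $\kappa$ such that every member has an optimal tour $\tau$ and an optimal assignment $\sigma$ with $|\tau\setminus\sigma|\le\kappa$.*

Proof.
For rank at most $r$, Lemma 2.5 and Theorem 5.1 give $\kappa=r+k_1$. Conversely, take the submatrix spanned by a rigid matching with $p\ge2$ arcs, and permute its columns so that the matching lies on the diagonal. The unique optimal assignment then shares no arc with any tour. Hence $p\le\kappa$. □

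We turn to local search. Put $k_2:=(r+2)^2k_0$.

**Theorem 6.3** *Let $D$ have tropical rank at most $r$. For every finite tour $\tau$ that is not optimal, there is a shorter tour $\tau'$ with $|\tau'\setminus\tau|\le2k_2+k_1=O(r^9)$.*

Proof.
Suppose that a matching consists of an optimal matching and one more finite arc $e$. By Lemma 2.3, a minimum weight cycle through $e$ in its exchange graph can be chosen with at most $r+2$ nodes. Apply this to the nodes of a negative cycle with the fewest nodes. It follows that every node set containing a negative cycle contains one with at most $r+2$ nodes.

In the exchange graph of $\tau$, take a maximal family of disjoint negative cycles with at most $r+2$ nodes each.

Suppose first that it has more than $k_0$ members. Select $k_0+1$ of them, and contract all other arcs of $\tau$. The new instance satisfies (R) and has at most $(k_0+1)(r+2)\le2k_2$ cities. Each selected cycle contains an arc of $\tau$ outside the zero graph of this instance, since an exchange of zero arcs cannot reduce the length. By Corollary 4.4 the contracted tour is not optimal, and any shorter tour of the new instance yields $\tau'$.

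Suppose next that the family has at most $k_0$ members. Deleting their nodes from $\tau$ leaves an optimal matching. Put the at most $k_0(r+2)$ deleted arcs back one at a time. After each insertion, if there is a negative cycle, exchange along a minimum weight cycle through the new arc with at most $r+2$ nodes. This restores optimality, since before the exchange all cycles avoiding the new arc are non-negative.

We end with an optimal assignment $\sigma$ such that $|\sigma\setminus\tau|\le k_2$. Since $\sigma\ne\tau$, each subtour of $\sigma$ contains an arc outside $\tau$, so $\sigma$ has at most $k_2$ subtours. Theorem 5.1 gives an optimal tour $\tau'$ with $|\tau'\setminus\sigma|\le k_2+k_1$, and the bound follows. □

Our first application is to the template model. Let job $i$ require a *set* $\mathcal T_i$ of at most $M$ templates, for instance a mold, a fixture and a tool. If the next job needs any of them, the machine must wait for the after-processing of job $i$. Thus

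$$d[i,j]=\begin{cases}a_i&\text{if }\mathcal T_i\cap\mathcal T_j\ne\emptyset,\\ b_j&\text{otherwise,}\end{cases}$$

where all times are non-negative. The makespan is modeled by a dummy job with $\mathcal T_0=\emptyset$, $a_0=+\infty$ and $b_0=0$.

The case $M=1$ is the problem of [22]. For $M=2$ the problem is already *NP*-hard, since $a_i=0$ and $b_j=1$ encode the Hamiltonian path problem in line graphs [5]. It becomes easy when waiting for a template is never faster than a set-up.

**Corollary 6.4** *Let $M$ be fixed, and suppose that $a_i\ge b_j$ for all $i,j$, where $a_i=+\infty$ is allowed. Then the makespan can be minimized in $O(n^3)$ time, regardless of the total number of templates.*

Proof.
The matrix $D$ is the minimum of two matrices. The first has all entries of row $i$ equal to $a_i$, and has tropical rank at most one. The second has entry $b_j$ if $\mathcal T_i\cap\mathcal T_j=\emptyset$, and $+\infty$ otherwise.

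Frankl [11] proved the following. If $A_1,\ldots,A_p,B_1,\ldots,B_p$ are sets of size at most $M$ with $A_l\cap B_l=\emptyset$ for all $l$ and $A_l\cap B_{l'}\ne\emptyset$ for $l<l'$, then $p\le\binom{2M}{M}$. This bounds the length of a staircase in the disjointness digraph. By Observation 2.2, the tropical rank of $D$ is at most $1+\binom{2M}{M}$. □

Our second application concerns longest tours. A *tree metric* is obtained by placing the cities at vertices of a tree with non-negative edge lengths and measuring distances along the tree.

**Corollary 6.5** *For fixed $f$ and $M$, a longest tour can be found from the distance matrix in $O(n^3)$ time if the distances are given by*

*(i) a polyhedral norm or quasi-norm whose unit ball has $f$ facets, or*

*(ii) a sum of $M$ tree metrics.*

Proof.
Let $D$ be the negative of the distance matrix. In case (i), $D$ is the minimum of $f$ sum matrices, one for each facet, so its tropical rank is at most $f$.

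In case (ii), view each arc as a directed path in each tree. Replacing $(i,j),(i',j')$ by $(i,j'),(i',j)$ reduces the number of traversals of a tree edge only if the two original paths traverse that edge in opposite directions. Hence any two arcs of a rigid matching *oppose* each other in this way in at least one tree.

Four paths in one tree cannot oppose each other pairwise. If they did, they would have a common vertex $v$ by the Helly property, and any two of them would traverse an edge at $v$ in opposite directions. Each of the last three paths would then enter $v$ by the edge on which the first path leaves, or leave by the edge on which the first path enters. So two of them would enter by the same edge or leave by the same edge, and these two cannot oppose each other at $v$.

The tropical rank is therefore smaller than the Ramsey number $R(4,\ldots,4)$ for $M$ colors. □

For comparison, the bounds in [4] for case (i) are $O(n^{f-2}\log n)$ for norms and $O(n^{2f-2}\log n)$ for quasi-norms. Case (ii) is outside the scope of [4], since a single star already gives unbounded Barvinok rank.

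# 7 Conclusions

We have proved that the TSP is solvable in $O(n^3)$ time for every fixed bound on the tropical rank of the distance matrix. The proof had three parts. Bounded rank turns Hall's condition with a surplus into a sufficient condition for a Hamiltonian cycle. Every tour contains a small skeleton that can be completed at no further reduced cost. As a result, an optimal tour lies close to an optimal assignment and can be found by a search over boundedly many patterns.

The constants are far too large for practical use, and we have not tried to optimize them. Every matrix has tropical rank at most $n$, so the dependence on $r$ cannot be polynomial unless $P=NP$.

Two questions remain. The first is whether $O(n^2)$ time suffices for fixed $r$. By Theorem 6.1, it would be enough to solve the assignment problem in that time. This bound would be best possible, since a constant matrix with one smaller entry has tropical rank at most two. The second is whether the TSP remains polynomial when an unbounded number of disjoint diagonal blocks of a matrix of bounded tropical rank are replaced by other matrices of bounded tropical rank. For real matrices of rank one, this is the extension solved in Section 6 of [22].
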